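\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{\bf Counting Dynamic Factors in High-Dimensional Time Series: The Gaussian Threshold Is Attained under Every Exchangeable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies a $p$-dimensional time series that is an unknown nonsingular linear transformation of a fixed number of short-memory stationary factors and a noise vector. The sample size $n$ satisfies $p/n\to c<1$. We assume only that the noise is independent of the factors and exchangeable in time, for instance i.i.d. It need not have any moments, and its coordinates may depend on each other in any way. We construct an affine-invariant matrix whose negative eigenvalues undergo the same exact phase transition under every such noise, and use it to estimate the number of factors. When the factors are mutually uncorrelated, the estimator is consistent, uniformly over all noise distributions and loading matrices, as soon as the squared autocorrelations of each factor sum over the nonzero lags to more than $c/(1-c)$. No affine-invariant estimator improves on this constant, even when the noise is known to be Gaussian. In this sense Gaussian noise is least favorable.
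\end{abstract}

\section{Introduction}

Large panels of asset returns, economic indicators or environmental measurements often owe their predictability to a few linear combinations. Isolating these combinations is a classical aim of multivariate time series analysis; see Box and Tiao (1977) and Tiao and Tsay (1989). Gao and Tsay (2022) formulate the high-dimensional problem through the model
\begin{equation}\label{model}
y_t=L_1f_t+L_2\ve_t,\qquad t=1,\dots,n,
\end{equation}
where $L=[L_1,L_2]$ is a nonsingular $p\times p$ matrix, $f_t\in\RR^r$ is serially dependent, and $\ve_t\in\RR^{p-r}$ is white noise. In this model a factor is defined by its dynamics alone. In principle, therefore, the cross-sectional structure of the noise should not matter.

In the available theory it does matter. Three approaches to determining $r$ are relevant here. The first is canonical correlation analysis, which Gao and Tsay (2019) justify for $p=o(n^{1/2})$. The second is the eigen-analysis of autocovariance matrices of Lam, Yao and Bathia (2011) and Lam and Yao (2012), which relies on factors that are strong relative to the noise. Gao and Tsay (2022) combine it with white noise tests and allow finitely many diverging noise eigenvalues. Their estimator of $r$ is shown to be consistent under sub-exponential tails, conditions on the loadings, and $p=o(n)$. The third approach uses random matrix theory and gives exact phase transitions for particular statistics when $p\asymp n$. See Li, Wang and Yao (2017) and Tieplova and Loubaton (2021), and see Johnstone and Onatski (2020) for optimal invariant tests in related spiked models. These results take the noise to be Gaussian or built from independent coordinates. Some such restriction is needed for the usual statistics. Section 4 exhibits an i.i.d.\ noise with identity covariance for which a positive fraction of all directions have sample autocorrelation close to one.

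In this paper we ask how much is lost by dropping every cross-sectional and moment assumption on the noise. Our answer is that the threshold for finding a factor does not move at all. We assume throughout that $p/n\to c<1$, that the factors have summable autocovariances and fourth cumulants, and that the noise is exchangeable in time and independent of the factors.

The contributions are as follows. First, we construct a family of symmetric matrices, indexed by linear filters, and determine how many negative outliers each has. The answer does not depend on the noise distribution or on $L$, and the corresponding eigenvectors are correlated with the factors (Theorem \ref{t1}). Second, we obtain an estimator of $r$ that does not use the factor dynamics as an input. For mutually uncorrelated factors with autocorrelations $\rho_i(k)$, it is uniformly consistent whenever
\begin{equation}\label{thr}
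\min_{i\le r}\ \sum_{k\ne0}\rho_i(k)^2>\frac{c}{1-c}
\end{equation}
and its one tuning parameter is large enough. For cross-correlated factors, none of whose combinations is white, it is uniformly consistent for all sufficiently small $c$, including $p=o(n)$ (Theorem \ref{t2}). Third, we show that affine-invariant estimators fail in the Gaussian model when \eqref{thr} is reversed and the weakest factor has a positive spectral density (Theorem \ref{t3}). This last result is a standard conditional second moment calculation, in the style of Perry et al.\ (2018), and serves to certify that the constant is sharp.

The method borrows several ideas. Our matrix is an analogue of the Bethe Hessian, which Saade, Krzakala and Zdeborov\'a (2014) introduced for community detection. Rigorous counts of its negative eigenvalues, using test vectors built from non-backtracking walks, are due to Mohanty, Raghavendra and Wu (2024) and Stephan and Zhu (2025). We normalize the observations by regularized $\ell_1$ Lewis weights (Lewis, 1978), computed by the contraction of Cohen and Peng (2015). Traces are evaluated as in the work of Male (2020) and Au et al.\ (2021) on permutation-invariant matrices. To rule out spurious eigenvalues we need a bound of the kind proved for random graphs and permutations by Friedman (2008) and Bordenave and Collins (2019), but for two arbitrary correlation matrices. We prove it directly (Proposition \ref{p1}), by a potential argument in the spirit of Batson, Spielman and Srivastava (2012).

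Section 2 describes the model and the method, and Section 3 states the results. Section 4 gives two examples and Section 5 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $\one$ for the vector of ones. For a symmetric matrix $M$, $\nu(M,x)$ is the number of its eigenvalues larger than $x$.

\section{The Model and Methodology}

\subsection{Setting}

We observe $y_1,\dots,y_n$ from \eqref{model}, with $p<n$. Let $Y$, $F$ and $E$ be the matrices with rows $y_t'$, $f_t'$ and $\ve_t'$. The column space $\cV\subset\RR^n$ of $Y$ is the sum of the column spaces of $F$ and $E$, whatever $L$ may be. A statistic is \emph{affine invariant} if it is unchanged when every $y_t$ is multiplied by the same nonsingular matrix. Our statistics depend on the data only through $\cV$. They are thus affine invariant and unaffected by the number or size of diverging eigenvalues of $L_2L_2'$.

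Put $\Gamma(k)=\operatorname{Cov}(f_t,f_{t-k})$, with $\Gamma(0)=I_r$. A \emph{filter} is a finitely supported real sequence $b=(b_k)_{k\ne0}$ with $b_{-k}=b_k$. Define
\[
\|b\|^2=\sum_{k\ne0}b_k^2,\qquad \wt b(\omega)=\sum_{k\ne0}b_k\cos k\omega,\qquad \Theta_b=\sum_{k\ne0}b_k\Gamma(k).
\]
The matrix $\Theta_b$ is symmetric. The method has one tuning parameter, an integer $\ell\ge2$, and we set $\delta=1/\ell$.

\subsection{Estimation Methodology}

We begin by weighting the observations. For $d\in(0,\infty)^n$, let $D=\diag(d)$, let $P$ be the orthogonal projector onto $D^{-1/2}\cV$, and let $h_t=P_{tt}$ be the weighted leverages. Choose $d$ to solve
\begin{equation}\label{lewis}
d_t=\delta+h_t,\qquad t=1,\dots,n.
\end{equation}
Define an $n\times n$ matrix $R$ and a number $\wh s$ by
\begin{equation}\label{defR}
R_{tt}=1,\qquad R_{tu}=\frac{P_{tu}}{\sqrt{d_td_u}}\quad(t\ne u),\qquad \wh s=\frac1n\sum_{t=1}^n\frac{1-h_t}{d_t}.
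\end{equation}

\begin{lemma}\label{l1}
For every subspace $\cV$ of dimension at most $p$, Equation \eqref{lewis} has a unique solution. Moreover,
\[
(1+\ell)^{-1}I\preceq R\preceq(1+\ell)I,\qquad \frac1n\|R-I\|_F^2\le\wh s,\qquad \frac{1-p/n}{\delta+p/n}\le\wh s\le\ell .
\]
\end{lemma}

These deterministic inequalities explain the results. On average, $R-I$ multiplies a factor path by $\wh s$, while it multiplies the length of an unrelated vector by at most $\wh s^{1/2}$. So $\wh s$ acts as a signal-to-noise ratio. It is smallest when all leverages are equal, as they nearly are for Gaussian data.

Let $S$ be the $n\times n$ cyclic shift. For $s>0$, let $\cB_\ell(s)$ be the finite set of filters supported on $|k|\le\ell$, with all $b_k\in2^{-\ell}\mathbb Z$, that satisfy
\begin{equation}\label{grid}
\|b\|^2\le(1-\delta)s,\qquad \min_\omega\wt b(\omega)\ge-(1-\delta)s .
\end{equation}
For $b\in\cB_\ell(\wh s)$ put
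\begin{equation}\label{defH}
T_b=I+\wh s^{-1}\sum_{k\neq0}b_kS^k,\qquad H_b=T_b^{-1}+R^{-1}-I .
\end{equation}
Both $T_b$ and $R$ are correlation matrices on the set of dates. The first links dates that are close in time, and the second links dates whose observations are similar. We shall see that $H_b$ is essentially nonnegative on $\one^\perp$ when these two notions of closeness are unrelated.

Let $\mathcal N_b$ be the span of the eigenvectors of the compression of $H_b$ to $\one^\perp$ with eigenvalues below $-e^{-\ell}$. Let $N(b)=\dim\mathcal N_b$.

\subsection{Determination of the Number of Common Factors}

The count $N(b)$ estimates $\nu(\Theta_b,1)$. Since different factors may respond to different filters, we look for the smallest model that explains all the counts. Call $j\ge0$ \emph{feasible} if there are symmetric $j\times j$ matrices $M_1,\dots,M_\ell$, of norm at most $2$, such that $M_b=\sum_{k\ge1}b_kM_k$ satisfies
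\begin{equation}\label{feas}
\nu(M_b,1+\delta)\le N(b)\le\nu(M_b,1)\qquad\text{for all }b\in\cB_\ell(\wh s).
\end{equation}
Let $\wh r$ be the smallest feasible $j<\ell$, and let $\wh r=\ell$ if there is none. In particular, $\wh r=0$ exactly when all the counts vanish.

\subsection{Modeling Procedure}

First solve \eqref{lewis} by iterating $d_t\leftarrow\{\delta+(\delta^2+4d_th_t)^{1/2}\}/2$, which converges geometrically. Next compute the eigenvalues of the matrices \eqref{defH}. Finally solve \eqref{feas}. Both the number of matrices and the size of this last semialgebraic problem are bounded in terms of $\ell$ alone. We have chosen the grid for ease of proof and have not tried to make it small.

\section{Theoretical Properties}

\begin{assumption}\label{a1}
The law of $\{f_t\}$ and its dimension $r\ge0$ do not depend on $n$. The process is fourth-order stationary with mean zero and $\Gamma(0)=I_r$. Its autocovariances and fourth-order cumulants are absolutely summable.
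\end{assumption}

\begin{assumption}\label{a2}
The vectors $\ve_1,\dots,\ve_n$ are exchangeable and independent of $\{f_t\}$.
\end{assumption}

\begin{assumption}\label{a3}
$p/n\to c\in[0,1)$ as $n\to\infty$.
\end{assumption}

Assumption \ref{a1} covers stationary VARMA factors whose i.i.d.\ innovations have four moments. Assumption \ref{a2} covers i.i.d.\ sampling from any distribution on $\RR^{p-r}$, which may be discrete, degenerate or heavy-tailed and may change with $n$. We say that an event holds \emph{uniformly with high probability} if its probability tends to one uniformly over all noise distributions satisfying Assumption \ref{a2} and all nonsingular $L$. Put $\gamma=c/(1-c)$.

\subsection{A Phase Transition That Does Not Depend on the Noise}

The following inequality rules out spurious factors.

\begin{proposition}\label{p1}
Let $R_1,R_2$ be positive definite $n\times n$ matrices with diagonal entries at most one, and let $\Pi$ be a uniform random permutation matrix. For each $\eta>0$, with probability tending to one uniformly in $R_1$ and $R_2$,
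\[
x'(R_1^{-1}+\Pi R_2^{-1}\Pi')x\ge(1-\eta)\|x\|^2\qquad\text{for all }x\perp\one .
\]
\end{proposition}

\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold. There is an $\ell_0$, depending only on $c$ and the law of $\{f_t\}$, such that for each fixed $\ell\ge\ell_0$ the following statements hold uniformly with high probability, simultaneously for all $b\in\cB_\ell(\wh s)$.

(i) $\nu(\Theta_b,1+\delta)\le N(b)\le\nu(\Theta_b,1)$.

(ii) Let $v$ be a unit vector in the span of the eigenvectors of $\Theta_b$ with eigenvalues above $1+\delta$. Then the projection of $n^{-1/2}Fv$ on $\mathcal N_b$ has norm at least $e^{-\ell}$.
\end{theorem}

\begin{remark}
Part (i) places the transition at eigenvalue one of $\Theta_b$, to within the resolution $\delta$. The noise affects only the set of available filters. By Lemma \ref{l1}, that set always contains the one obtained with equal leverages. Part (ii) is a weak recovery statement: $\mathcal N_b$ has dimension at most $r$, and the projection on an unrelated subspace of that dimension would be $O_p(n^{-1/2})$.
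\end{remark}

\subsection{Consistency of the Estimated Number of Factors}

Write $\rho_i(k)=\Gamma(k)_{ii}$ and $\theta_i=\sum_{k\ne0}\rho_i(k)^2$.

\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a3} hold. There is an $\ell_1$, depending only on $c$ and the law of $\{f_t\}$, such that for each fixed $\ell\ge\ell_1$ the following statements hold uniformly with high probability.

(i) $\wh r\le r$.

(ii) If every $\Gamma(k)$ is diagonal, then $\wh r\ge\#\{i:\theta_i>\gamma\}$. In particular, $\wh r=r$ under \eqref{thr}.

(iii) If no nonzero linear combination of $f_t$ is serially uncorrelated, then $\wh r=r$ provided $c<c_0$, where $c_0>0$ depends only on the autocovariances of $f_t$.
\end{theorem}

\begin{remark}
The condition in (iii) is the identification condition of Gao and Tsay (2022). Part (iii) shows that, under Assumption \ref{a2}, one can go far beyond $p=o(n^{1/2})$ with no condition on $L$. Neither the strength of the factors nor the spectrum of the noise plays any role.
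\end{remark}

\subsection{Sharpness of the Threshold}

\begin{theorem}\label{t3}
Suppose Assumptions \ref{a1}--\ref{a3} hold with $c>0$. Under $\PP_1$, let the $r\ge1$ factors be independent Gaussian processes and let $\ve_t$ be i.i.d.\ standard Gaussian. Suppose that the last factor has a positive spectral density and that $\theta_r<\gamma$. Let $\PP_0$ be the model with $r-1$ factors obtained by replacing the last factor with standard Gaussian white noise. Then every affine-invariant estimator $\wt r$ with $\PP_0(\wt r=r-1)\to1$ also satisfies $\PP_1(\wt r=r-1)\to1$.
\end{theorem}

Thus, away from the boundary $\min_i\theta_i=\gamma$, any independent Gaussian factors with positive spectral densities that an invariant method can count in Gaussian noise can be counted in every exchangeable noise.

\section{Examples}

\noindent{\bf Example 1.} Let the factors be independent AR(1) processes, and let $\phi$ be the coefficient that is smallest in absolute value. Then $\min_i\theta_i=2\phi^2/(1-\phi^2)$, and \eqref{thr} reads $c<2\phi^2/(1+\phi^2)$. With $\phi=0.5$, the number of factors is estimated consistently for every $c<0.4$, under any exchangeable noise.

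\medskip
\noindent{\bf Example 2.} Let $r=0$ and $c>0$, and let $\ve_t$ be i.i.d.\ uniform on the $2p$ vectors $\pm\sqrt p\,e_i$, where $e_i$ are the coordinate vectors. This noise has mean zero and identity covariance. A fraction $e^{-1/c}+o_p(1)$ of the dates use a coordinate that appears at no other date, and the indicator vectors of these dates belong to $\cV$. For each fixed $m$, there are of order $n$ separated runs of $m$ consecutive such dates. The indicators of these runs span a subspace of $\cV$, of dimension proportional to $n$, on which the uncentered lag-one sample autocorrelation is $1-1/m$. Hence no cutoff below one for the sample autocorrelations of linear combinations excludes spurious factors. By Theorem \ref{t2}, however, $\wh r=0$ with probability tending to one.

\section{Discussion and Concluding Remarks}

We have shown that exchangeability of the noise in time can replace the moment and independence conditions that usually support a phase transition for factor models. It does so at no cost in the threshold.

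Some restrictions remain. Gao and Tsay (2022) allow noise that is only uncorrelated and mixing, as well as feedback from past noise to the factors. Assumption \ref{a2} covers neither. The lower bound concerns affine-invariant estimators, and we do not identify the best $c_0$ for cross-correlated factors. For a particular non-Gaussian noise, factors below the threshold may well be detectable. Finally, the results are asymptotic, and we have not studied the choice of $\ell$ in finite samples.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}

\subsection{Proof of Proposition \ref{p1}}

The notation of this subsection is local to it. Fix $\kappa\in(0,1/8)$, and put $\beta=1-\kappa$, $\Lambda=n^{1/20}$ and $q=50$. Constants $C$ depend only on $\kappa$, and $n$ is large. Let
\[
\Upsilon=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix}^{-1}-I_2 .
\]
Its eigenvalues are $\beta/(1-\beta)$ and $-\beta/(1+\beta)>-1/2$, the latter with eigenvector $(1,1)'$. For a pair $J=(i,j)$ of indices in $\{1,\dots,2n\}$, let $\Upsilon_J$ be the $2n\times2n$ matrix equal to $\Upsilon$ on $J\times J$ and zero elsewhere.

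\begin{lemma}\label{l2}
Let $K\succ0$ have columns $k_l$, and suppose $K_{JJ}\preceq I_2$. Then $K^{-1}+\Upsilon_J\succ0$ and
\[
(K^{-1}+\Upsilon_J)^{-1}\preceq K+\beta(k_ik_j'+k_jk_i').
\]
\end{lemma}

\begin{proof}
Positivity follows from $K^{1/2}\Upsilon_JK^{1/2}\succeq-I/2$. By Woodbury's formula, the inverse is $K-K_{\cdot J}(\Upsilon^{-1}+K_{JJ})^{-1}K_{J\cdot}$. For $0\prec Z\preceq I_2$, the matrix $\Upsilon^{-1}+Z$ is invertible because $I_2+Z^{1/2}\Upsilon Z^{1/2}\succ0$. Differentiation then shows that $-(\Upsilon^{-1}+Z)^{-1}$ increases along the segment from $Z=K_{JJ}$ to $Z=I_2$. At $Z=I_2$ it has zero diagonal and off-diagonal entries $\beta$.
\end{proof}

\noindent{\it Step 1: a matrix process.}
View $\Pi$ as a matching between the first $n$ and the last $n$ indices. Reveal its edges in a uniform random order independent of $\Pi$. When $m$ edges remain, the next one is uniform over the $m^2$ available pairs. We proceed as long as $m\ge\kappa n$.

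The state is a matrix $K\succ0$. For $u\in\{0,\kappa\}$, start from
\[
K^{-1}=Q_0+uI,\qquad Q_0=(1-2\kappa)^{-1}\diag(R_1^{-1},R_2^{-1}),
\]
and apply operation (c) below once. The diagonal of $K$ is then at most $1-2\kappa$. Each step consists of three operations.
\begin{enumerate}
\item[(a)] Let $w$ be the indicator vector of the $2m$ unmatched indices, divided by $\sqrt2\,m$. Add $ww'$ to $K^{-1}$. Call the new state $\wh K$ and its columns $k_l$.
\item[(b)] Reveal the next edge $J=(i,j)$. Call $i$ and $j$ \emph{close} if $\wh K_{ij}^2+\sum_l\wh K_{li}^2\wh K_{lj}^2>\Lambda^{-2}$. If they are close, \emph{skip} the edge. Otherwise add $\Upsilon_J$ to $\wh K^{-1}$.
\item[(c)] Replace each eigenvalue of the state that exceeds $\Lambda$ by $1$. Each such \emph{reset} decreases the state and changes its inverse by a matrix of rank one.
\end{enumerate}
Stop and freeze the process if a diagonal entry exceeds $1-\kappa$, or if more than $\Lambda^7$ edges have been skipped.

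Before stopping, a pair that is not close has $\wh K_{JJ}\preceq I_2$, so Lemma \ref{l2} applies. Put $z=\wh Kw$. The Sherman--Morrison formula gives $K\succeq\wh K+zz'$. Thus the next state $K_+$ satisfies, both before and after (c),
\begin{equation}\label{step}
K_+\preceq\wh K+B\preceq K+X,\qquad B=\beta(k_ik_j'+k_jk_i')1_{\{\text{not skipped}\}},\quad X=B-zz'.
\end{equation}
Since $\|\wh K\|\le\Lambda$, the quantity defining closeness has sum at most $2\Lambda^4$ over $j$. So each index is close to at most $2\Lambda^6$ others.

Let $\EE_*$ denote expectation given the past. Let $\bar k_1$ and $\bar k_2$ be the averages of the unmatched columns on the two sides. Then $z=(\bar k_1+\bar k_2)/\sqrt2$ and $\bar k_1\bar k_2'+\bar k_2\bar k_1'\preceq zz'$. For the omitted close pairs, use $-(k_ik_j'+k_jk_i')\preceq k_ik_i'+k_jk_j'$. This gives
\begin{equation}\label{drift}
\EE_*B\preceq zz'+2\Lambda^6m^{-2}\wh K^2,\qquad \EE_*X\preceq C\Lambda^8n^{-2}I .
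\end{equation}
The rows of $\wh K$ have norm at most $\Lambda$, the indices $i,j$ are conditionally independent, and $\|w\|^2=1/m$. Together with the definition of closeness, these facts give, for all $l,l'$,
\begin{equation}\label{var}
\EE_*X_{ll'}^2\le C\Lambda^4n^{-2},\qquad X_{ll}\le2/\Lambda .
\end{equation}

\noindent{\it Step 2: stopping is unlikely.}
The expected number of skips is at most $2\Lambda^6/\kappa=o(\Lambda^7)$. Since $e^x\le1+x+2x^2$ for $x\le2$, \eqref{drift} and \eqref{var} give $\EE_*e^{\Lambda X_{ll}}\le1+C\Lambda^9n^{-2}$. Hence the final state has $\EE e^{\Lambda K_{ll}}\le2e^{(1-2\kappa)\Lambda}$. The probability that some diagonal entry stops the process is therefore at most $4ne^{-\kappa\Lambda}\to0$.

\medskip
\noindent{\it Step 3: there are few negative eigenvalues.}
Run the process with $u=0$. Each reset lowers the trace by at least $\Lambda-1$. The initial trace is at most $2n$, and $\EE\sum\tr X\le C\Lambda^8$ by \eqref{drift}. So the expected number of resets is at most $Cn/\Lambda$.

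Let $Q_k$ be $Q_0$ plus the sum of $ww'+\Upsilon_J$ over the first $k$ edges, including the skipped ones. It is a function of these edges alone. It differs from the current $K^{-1}\succ0$ by a matrix whose rank is at most the number of resets plus twice the number of skips. Thus, with probability tending to one, for all $k$,
\begin{equation}\label{few}
Q_k\text{ has at most }2n(\log n)/\Lambda\text{ negative eigenvalues.}
\end{equation}

\noindent{\it Step 4: no reset occurs when $u=\kappa$.}
Run the process on the same edges with $u=\kappa$. In addition, stop if \eqref{few} fails, or if $\tr K^q>n\log n$ just before (c). Initially $\|K\|\le1/\kappa$. Since $\Lambda^q>n\log n$, the stopped process never makes a reset.

Before stopping, $K^{-1}$ differs from $Q_k+\kappa I$ by rank at most $2\Lambda^7$. So at most $3n(\log n)/\Lambda$ eigenvalues of $K$ exceed $1/\kappa$, and all are at most $(n\log n)^{1/50}$. Consequently
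\begin{equation}\label{two}
\tr\wh K^2\le\tr K^2\le Cn .
\end{equation}

By \eqref{step}, $\tr K_+^q\le\tr(\wh K+B)^q$. We expand the right side in powers of $B$. Convexity of $t\mapsto\tr(K^{-1}+tww')^{-q}$ gives
\[
\tr\wh K^q+q\,w'\wh K^{q+1}w\le\tr K^q .
\]
By \eqref{drift}, the terms of order zero and one therefore have conditional mean at most $(1+C\Lambda^7n^{-2})\tr K^q$.

For the other terms, put $\xi=\|k_i\|\|k_j\|$ and define $\mu>0$ by
\[
\mu^{q-2}=(\wh K^q)_{ii}/(\wh K^2)_{ii}+(\wh K^q)_{jj}/(\wh K^2)_{jj}.
\]
If $x,y\in\{k_i/\|k_i\|,k_j/\|k_j\|\}$ and $0\le a\le q-2$, then $|x'\wh K^ay|\le\mu^a$ by the Cauchy--Schwarz and Jensen inequalities. So a term with $v\ge2$ factors $B$ is at most $(2\xi)^v\mu^{q-v}\le2^q(\xi^2\mu^{q-2}+\xi^q)$. Since $\wh K_{ii}\le1$, Jensen's inequality also gives $\|k_i\|^q\le(\wh K^{1+q/2})_{ii}$. Hence
\[
\EE_*\xi^2\mu^{q-2}\le\frac{2\tr\wh K^2\,\tr\wh K^q}{m^2},\qquad
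\EE_*\xi^q\le\frac{(\tr\wh K^{1+q/2})^2}{m^2}\le\frac{\tr\wh K^2\,\tr\wh K^q}{m^2}.
\]
With \eqref{two} we obtain $\EE_*\tr K_+^q\le(1+C/n)\tr K^q$. The final state thus has $\EE\tr K^q\le Cn$. By Markov's inequality and Steps 2 and 3, the process reaches the end without stopping with probability tending to one.

\medskip
\noindent{\it Step 5: restoring the skipped edges.}
In the same run, let $\Omega$ be the current set of endpoints of skipped edges. For symmetric $M$, let $\Psi(M)=\tr(M-2I)_+^2$. This is the squared Frobenius distance from $M$ to the convex set $\{M':M'\preceq2I\}$. It is increasing in $M$ and satisfies
\[
\Psi(M+M')\le\Psi(M)+2\tr\{(M-2I)_+M'\}+\|M'\|_F^2 .
\]
Before stopping, $|\Omega|\le2\Lambda^7$. With $\Omega$ held fixed, \eqref{step}--\eqref{var} show that one step increases $\Psi(K_{\Omega\Omega})$ by at most $C\Lambda^{18}n^{-2}$ in conditional mean.

If $J$ is skipped, then $K_+=\wh K$ and $\wh K_{JJ}\preceq2I_2$. Adding $J$ to $\Omega$ therefore costs at most a further $2\|\wh K_{\Omega J}\|_F^2$. The conditional mean of this cost is at most $4\Lambda^6m^{-2}|\Omega|\Lambda^2$. So the final state has $\EE\Psi(K_{\Omega\Omega})\le C\Lambda^{18}/n\to0$, and $\|K_{\Omega\Omega}\|\le2+o_p(1)$.

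The sum of $\Upsilon_J$ over the skipped edges is supported on $\Omega\times\Omega$. Its eigenvalues are at least $-\beta/(1+\beta)>-1/2$. Adding it to $K^{-1}$ thus preserves positivity. We conclude that $Q_{\rm end}+\kappa I\succ0$ with probability tending to one, where $Q_{\rm end}$ is the last of the $Q_k$.

\medskip
\noindent{\it Step 6: averaging over the order.}
We always have $Q_{\rm end}\succeq-I/2$. By Markov's inequality, with probability tending to one, $\Pi$ is such that the conclusion of Step 5 fails for at most a fraction $\kappa$ of the orders. Fix such a $\Pi$ and a unit vector $x\perp\one$. The vector $\wt x=(x',x'\Pi)'$ takes the same value at the two ends of each edge, and $\|\wt x\|^2=2$.

Average $\wt x'(Q_{\rm end}+\kappa I)\wt x$ over the order. Each edge is revealed with probability at least $1-\kappa$. Also $w'\wt x$ is $\sqrt2$ times the mean of $x$ over a random $m$-subset, so $\EE(w'\wt x)^2\le2/(nm)$. Therefore
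\[
\frac{x'(R_1^{-1}+\Pi R_2^{-1}\Pi')x}{1-2\kappa}-(1-\kappa)\frac{2\beta}{1+\beta}+\frac{2}{\kappa n}+2\kappa\ge-\kappa .
\]
For large $n$ the quadratic form is thus at least $1-8\kappa$. No estimate depended on $R_1$ or $R_2$. \qed

\subsection{Proof of Lemma \ref{l1}}

We have
\[
q_t(d):=d_th_t=\max\Big\{x_t^2:\ x\in\cV,\ \sum_ux_u^2/d_u\le1\Big\}.
\]
This function of $d$ is increasing and homogeneous of degree one. Equation \eqref{lewis} is equivalent to $d_t=\varphi(q_t(d))$, where $\varphi(q)=\{\delta+(\delta^2+4q)^{1/2}\}/2$. The function $\varphi$ is increasing, and $\varphi(\lambda q)\le\lambda^{1/2}\varphi(q)$ for $\lambda\ge1$. So the map $d\mapsto(\varphi(q_t(d)))_t$ contracts the complete metric $\max_t|\log(d_t/d_t')|$ by a factor $1/2$. It has a unique fixed point, which lies in $[\delta,1+\delta]^n$.

The bounds on $R$ follow from $R=D^{-1/2}PD^{-1/2}+\delta D^{-1}$. Using $2/(d_td_u)\le d_t^{-2}+d_u^{-2}$ and $P^2=P$, we get
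\[
\|R-I\|_F^2\le\sum_td_t^{-2}\sum_{u\ne t}P_{tu}^2=\sum_t\frac{h_t(1-h_t)}{d_t^2}\le n\wh s .
\]
Finally, $h\mapsto(1-h)/(\delta+h)$ is convex, decreasing and at most $\ell$ on $[0,1]$, and $\sum_th_t\le p$. Jensen's inequality completes the proof. \qed

\subsection{Separating the Factors from the Noise}

Fix $\ell$. By Assumption \ref{a2}, we may replace $E$ by $\Pi E$, with $\Pi$ uniform and independent of $(E,F)$, and then condition on $E$. To prove a uniform statement, it thus suffices to treat noise of the form $\Pi E_n$ for an arbitrary deterministic sequence $E_n$.

Apply \eqref{lewis} and \eqref{defR} to the column space $\cV_0$ of $\Pi E_n$, and denote the results by $d^0$, $D_0$, $P_0$, $h^0$, $R_0$ and $s_n$. Put
\[
G=R_0-I,\qquad \Delta=\diag\{(1-h_t^0)/d_t^0\},\qquad Z=n^{-1/2}F .
\]
By uniqueness of the weights, $G$ and $\Delta$ are deterministic matrices of bounded norm conjugated by $\Pi$. The number $s_n=n^{-1}\tr\Delta$ is deterministic. Passing to subsequences, we may assume that $s_n\to s\in[(1-c)/2,\ell]$.

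Assumption \ref{a1} implies that, for deterministic $W$,
\begin{equation}\label{qf}
\EE\|WF\|_F^2\le C\|W\|_F^2,\qquad \operatorname{Var}\{(F'WF)_{ij}\}\le C\|W\|_F^2 .
\end{equation}
Indeed, the covariance terms involve Toeplitz matrices of bounded norm. The cumulant term is bounded, for each triple of lags, by the Cauchy--Schwarz inequality.

\begin{lemma}\label{l3}
Let $a$ be a fixed filter and $A=\sum_ka_kS^k$. The following hold in probability.

(i) Let $W$ be a fixed product in which $A$ and $G$ alternate and $G$ occurs at least once, possibly multiplied by $\Delta$ on either side. Then $Z'WZ\to0$.

(ii) $Z'\Delta^uZ\to s^uI_r$ and $Z'\Delta^uA\Delta^vZ\to s^{u+v}\Theta_a$ for $u,v\in\{0,1\}$.

(iii) $n^{-1}\|(AG)^k\|_F^2\le(s\|a\|^2)^k+o_p(1)$ for each fixed $k$.
\end{lemma}

\begin{proof}
By \eqref{qf} and the summability of $\Gamma(h)$, parts (i) and (ii) reduce to finding the limit of $n^{-1}\tr(WS^h)$ for each fixed $h$. Composing $\Pi$ with a transposition changes any of the products in question by a matrix of bounded rank and norm. By Azuma's inequality, their normalized traces are within $o_p(1)$ of their means. Part (ii) now follows from $\EE\Delta_{tt}\Delta_{t't'}=s_n^2+O(1/n)$ for $t\ne t'$.

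For the other parts we use the tree argument of Male (2020) and Au et al.\ (2021). Expand $A$ into shifts, write the trace as a sum over closed walks, and group the walks by the pattern of coincidences among their dates. A pattern is a connected multigraph with, say, $V$ vertices, all of even degree. Its edges are \emph{shift edges}, coming from powers of $S$, and \emph{noise edges}, coming from $G$ or $\Delta$.

Let $c_1$ and $c_2$ be the numbers of components of the shift and noise subgraphs, both taken on all $V$ vertices. Form a bipartite multigraph $\mathcal T$ whose nodes are these components. Each of the $V$ vertices becomes a link of $\mathcal T$ joining the two components that contain it. Then $\mathcal T$ is connected, with cycle rank $g=V-c_1-c_2+1$.

A pattern admits at most $n^{c_1}$ assignments of dates. For each of them, the expectation over $\Pi$ equals $(n-V)!/n!$ times the sum, over injective labelings, of the product of the noise entries. We bound this sum by Theorem 6 of Mingo and Speicher (2012). That theorem bounds the sum over \emph{all} labelings by $n^{\mathfrak r}$ times the product of the operator norms. Here a two-edge-connected component contributes $1$ to $\mathfrak r$. Any other component contributes half the number of leaves in its tree of two-edge-connected blocks.

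Each such leaf contains a vertex of odd degree. So $\mathfrak r\le\tau:=\sum\max(1,o/2)$, where the sum runs over noise components and $o$ counts their vertices of odd noise degree. The number $\tau$ is the least number of edge-disjoint trails covering all edges and vertices of the noise subgraph, so it cannot increase when vertices are identified. By M\"obius inversion, the injective sum is also $O(n^\tau)$. The pattern therefore contributes $O(n^{\tau-c_2-g})$ to the mean normalized trace.

A vertex of odd noise degree also has odd shift degree. These vertices therefore form the links of a subgraph $\mathcal O$ of $\mathcal T$ whose nodes have positive even degrees. If $g\ge1$, then
\[
\tau-c_2\le\sum_{\text{nodes of }\mathcal O}(\deg/2-1)=\#\text{links}(\mathcal O)-\#\text{nodes}(\mathcal O)\le g-1 .
\]
So only patterns for which $\mathcal T$ is a tree contribute in the limit.

The matrices $A$ and $G$ have zero diagonals. An alternating product of them thus traces a non-backtracking path in $\mathcal T$, which in a tree is a simple path. In (i), the factor $S^h$ forces the first and last links of this path to share a shift node. This is impossible for a simple path that passes through a noise node, which proves (i).

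In (iii), the trace consists of two such paths with the same first and last links. They must coincide, and they visit $2k+1$ distinct dates. These terms contribute at most
\[
n^{-1}\cdot n\,(n\|a\|^2)^k\,\|G\|_F^{2k}\,(n-2k)!/n!
\]
to the mean normalized trace. Lemma \ref{l1} gives $\|G\|_F^2\le ns_n$, and (iii) follows.
\end{proof}

\begin{lemma}\label{l4}
Let $U=s^{-1/2}(\Delta-G)Z$. Then $\|R-R_0-UU'\|\to0$ and $\wh s\to s$ in probability.
\end{lemma}

\begin{proof}
Write $B(\cV,d)=D^{-1/2}PD^{-1/2}$ and $W=D_0^{-1/2}(I-P_0)D_0^{-1/2}=\Delta-G$. By Lemma \ref{l3}, $Z'WZ\to sI_r$. The formula for the projector onto a sum of subspaces gives
\[
B(\cV,d^0)=B(\cV_0,d^0)+WZ(Z'WZ)^{-1}Z'W=B(\cV_0,d^0)+UU'+o_p(1)
\]
in operator norm. By \eqref{qf}, each entry of $U$ has fourth moment $O(n^{-2})$. Hence $\max_t(UU')_{tt}\to0$ in probability.

Since $q_t(d)=d_t^2B(\cV,d)_{tt}$, the contraction of Lemma \ref{l1} for $\cV$ moves $d^0$ by $o_p(1)$. Its fixed point $d$ therefore satisfies $\max_t|d_t/d_t^0-1|\to0$. It follows that $\wh s=n^{-1}\sum_t(1+\delta-d_t)/d_t\to s$. Multiplying a subspace by a matrix $I+o(1)$ changes its projector by $o(1)$, so $\|B(\cV,d)-B(\cV,d^0)\|\to0$. Taking off-diagonal parts proves the claim.
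\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Since $\cB_\ell(\wh s)\subset\cB_\ell(\ell)$, which is finite, it suffices to treat one filter $b$. We may assume $b\in\cB_\ell(s)$, because otherwise $\PP\{b\in\cB_\ell(\wh s)\}\to0$. Put $a=b/s$, $A=\sum_ka_kS^k$, $T=I+A$ and $\Theta=\Theta_b$. By \eqref{grid}, $T\succeq\delta I$ and $s\|a\|^2\le1-\delta$. By Lemma \ref{l4}, $H_b=H+o_p(1)$ in norm, where
\[
H=T^{-1}+(R_0+UU')^{-1}-I .
\]
We shall use the following identity, valid for every invertible $R'$:
\begin{equation}\label{ib}
T\{T^{-1}+(R')^{-1}-I\}R'=I-A(R'-I).
\end{equation}

\noindent{\it Test vectors.}
For a large fixed integer $m$, define
\[
X_1=\sum_{k=0}^m(AG)^kAU,\qquad X_2=\sum_{k=0}^m(AG)^kTZ .
\]
If $W$ is independent of $F$ and has bounded norm, then \eqref{qf} and Lemma \ref{l3}(iii) give
\[
\|(AG)^kWZ\|\le C\|W\|(1-\delta)^{k/2}+o_p(1),\qquad n^{-1/2}\one'WZ=o_p(1).
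\]
The norms of $A$, $T^{\pm1}$, $R_0^{\pm1}$ and $\Delta-G$ are at most $C\ell$. Hence $\|X_1\|+\|X_2\|\le C\ell^C+o_p(1)$, where $C$ depends only on $c$ and the law of $\{f_t\}$. All the test vectors below are within $o_p(1)$ of $\one^\perp$.

Write $\approx$ for equality up to an error of norm at most $C_\ell(1-\delta)^{m/2}+o_p(1)$, with $C_\ell$ independent of $m$. Then
\begin{equation}\label{solve}
(I-AG)X_1\approx AU,\qquad (I-AG)X_2\approx TZ .
\end{equation}
By Lemma \ref{l3}(i), every term containing $G$ vanishes in the following products, and part (ii) evaluates the rest:
\begin{equation}\label{lims}
\begin{gathered}
U'X_1\to\Theta,\qquad U'X_2\to\sqrt s\,(I+\Theta/s),\qquad Z'U\to\sqrt s\,I,\\
Z'R_0X_1\to\Theta/\sqrt s,\qquad Z'R_0X_2\to I+\Theta/s .
\end{gathered}
\end{equation}

\noindent{\it The upper bound in (i).}
Let $H_0=T^{-1}+R_0^{-1}-I$. By Proposition \ref{p1}, $H_0\succeq-o_p(1)I$ on $\one^\perp$. Put $V=R_0^{-1}U$ and $M=I_r+U'V$, so that $H=H_0-VM^{-1}V'$. Let $X=R_0X_1+U$. By \eqref{ib} and \eqref{solve}, $H_0R_0X_1\approx T^{-1}AU$, while $H_0U=V-T^{-1}AU$. With \eqref{lims}, this gives
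\[
H_0X\approx V,\qquad V'X\approx\Theta+M-I_r .
\]
For a unit vector $z\perp\one$, let $\xi=M^{-1}V'z$. Uniformly in $z$,
\[
-o_p(1)\le(z-X\xi)'H_0(z-X\xi)\approx z'H_0z-2\xi'M\xi+\xi'(\Theta+M-I)\xi=z'Hz+\xi'(\Theta-I)\xi .
\]
The last term is nonpositive when $\xi$ is orthogonal to the eigenvectors of $\Theta$ with eigenvalues above one. This imposes at most $\nu(\Theta,1)$ linear constraints on $z$. For $m$ large, $z'H_bz>-e^{-\ell}$ under these constraints with probability tending to one. The Courant--Fischer theorem gives $N(b)\le\nu(\Theta,1)$.

\medskip
\noindent{\it The lower bound in (i).}
Let $\mathcal E$ be the span of the eigenvectors of $\Theta$ with eigenvalues above $1+\delta$. For a unit vector $v\in\mathcal E$, with inverses taken on $\mathcal E$, put
\[
\xi=\sqrt s\,(I+\Theta/s)(I-\Theta)^{-1}v,\qquad u=X_2v+X_1\xi,\qquad x=(R_0+UU')u .
\]
The vector $x$ is linear in $v$, and $\|x\|\le C\ell^C+o_p(1)$. By \eqref{lims}, $U'u\to\sqrt s(I+\Theta/s)v+\Theta\xi=\xi$. Equations \eqref{ib} and \eqref{solve} give
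\[
THx=(I-AG)u-AUU'u\approx TZv,\qquad\text{so that}\qquad Hx\approx Zv .
\]
Using \eqref{lims} again,
\[
x'Hx\approx v'Z'x\approx v'(I+\Theta/s)v+v'(\Theta/\sqrt s+\sqrt s\,I)\xi=(1+s)\,v'(I+\Theta/s)(I-\Theta)^{-1}v\le-1 .
\]
The last inequality holds because $(1+s)(1+\lambda/s)>\lambda-1$ for $\lambda>1$.

Replace $x$ by its projection on $\one^\perp$ and take $m$ large. With probability tending to one, for all unit $v\in\mathcal E$,
\begin{equation}\label{neg}
x'H_bx\le-1/2,\qquad \|x\|\le C\ell^C,\qquad \|H_bx-Zv\|\le e^{-\ell}.
\end{equation}
The map $v\mapsto x$ is then injective. For $\ell\ge\ell_0$, the Rayleigh quotient of $H_b$ on its range is below $-e^{-\ell}$. Hence $N(b)\ge\dim\mathcal E$.

\medskip
\noindent{\it Proof of (ii).}
Let $\Pi_b$ be the projector onto $\mathcal N_b$. The spectral theorem gives $x'H_bx\ge x'\Pi_bH_bx-e^{-\ell}\|x\|^2$. By \eqref{neg}, $\|x\|\,\|\Pi_bH_bx\|\ge1/4$ for large $\ell$. Therefore $\|\Pi_bZv\|\ge(4C\ell^C)^{-1}-e^{-\ell}\ge e^{-\ell}$, after increasing $\ell_0$ if necessary. \qed

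\subsection{Proof of Theorem \ref{t2}}

We work on the event of Theorem \ref{t1}, with $\ell>r$. The choice $M_k=\Gamma(k)+\Gamma(k)'$ shows that $r$ is feasible, which proves (i).

For the other parts, let
\[
\cB=\{b:\ \gamma\|b\|^2<1,\ 1+\gamma\min_\omega\wt b(\omega)>0\}.
\]
Let $\cB^K\subset\RR^K$ consist of the filters in $\cB$ supported on $|k|\le K$. This is an open convex set containing zero. For $b\in\RR^K$, factor
\[
\det(xI-\Theta_b)=\prod_i\chi_i(x,b)^{m_i}
\]
into distinct irreducible real polynomials that are monic in $x$. Call $\chi_i$ \emph{visible} if it has a root $x>1$ for some $b\in\cB^K$. Let $r_K=\sum m_i\deg_x\chi_i$, with the sum taken over visible factors. We claim that, for each $K$, $\wh r\ge r_K$ once $\ell$ is large enough.

Let $s_\ell=(1-c)/(c+2/\ell)$. By Lemma \ref{l1}, $\wh s\ge s_\ell$ for large $n$. If $\wh r<r_K$, there are symmetric matrices $M_k$ of some size $j<r_K$ and norm at most $2$ such that
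\begin{equation}\label{bad}
\nu(M_b,1+\delta)\le\nu(\Theta_b,1),\qquad \nu(\Theta_b,1+\delta)\le\nu(M_b,1)\qquad\text{for all }b\in\cB_\ell(s_\ell).
\end{equation}
Whether such matrices exist depends only on $\ell$, $c$ and $\Gamma$. Suppose that they exist for infinitely many $\ell$. Along a subsequence, $j$ is constant and each $M_k$ converges. We keep the notation $M_k$ for the limits.

Every dyadic $b\in\cB^K$ belongs to $\cB_\ell(s_\ell)$ for large $\ell$. By \eqref{bad} and continuity, $\nu(M_b,1)=\nu(\Theta_b,1)$ at every $b\in\cB^K$ for which neither matrix has the eigenvalue one. Apply this to $tb$ with $0<t\le1$. It follows that, for every $b\in\cB^K$, the eigenvalues of $M_b$ and $\Theta_b$ that exceed one coincide, with multiplicities.

Let $\psi(x,b)=\det(xI-M_b)$ and let $\chi_i$ be visible. The roots of $\chi_i$ are real and continuous in $b$. So, on a nonempty open set of $b$, one of them is a root of $\psi$ of multiplicity at least $m_i$. For each $u<m_i$, the resultant in $x$ of $\chi_i$ and $\partial_x^u\psi$ vanishes on this set, and hence identically. Thus $\chi_i$ divides $\partial_x^u\psi$.

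If $\psi=\chi_i^u\psi_1$ with $u<m_i$ and $\chi_i\nmid\psi_1$, then $\partial_x^u\psi\equiv u!\,(\partial_x\chi_i)^u\psi_1\not\equiv0$ modulo $\chi_i$, which is impossible. So $\chi_i^{m_i}$ divides $\psi$ for every visible $\chi_i$. This gives $j\ge r_K$, a contradiction, and proves the claim.

In case (ii), the determinant is the product of the linear forms $x-\sum_{k\ne0}b_k\rho_i(k)$. If $\theta_i>\gamma$, choose $t>1/\theta_i$ with $\gamma t^2\theta_i<1$; then also $\gamma t<1$. Put $b_k=t(1-|k|/K)_+\rho_i(k)$. Fej\'er means of a spectral density are nonnegative, so $\wt b\ge-t$. Also $\|b\|^2\le t^2\theta_i$, and hence $b\in\cB^K$. As $K\to\infty$, $\sum_kb_k\rho_i(k)\to t\theta_i>1$. So $r_K\ge\#\{i:\theta_i>\gamma\}$ for large $K$, which proves (ii).

In case (iii), choose $b$ so that $\Theta_b$ has maximal rank. Suppose that $\Theta_bv=0$ with $v\ne0$. Since $v'f_t$ is serially correlated, $v'\Theta_{b'}v\ne0$ for some filter $b'$. Compress $\Theta_{b+tb'}$ to the span of $v$ and the range of $\Theta_b$. A Schur complement shows that this compression is nonsingular for small $t\ne0$, contradicting maximality. So $\Theta_b$ is nonsingular.

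Rescale $b$ so that all eigenvalues of $\Theta_b$ exceed one in modulus, and let $K$ bound its support. There is a $c_0>0$ such that $\pm b\in\cB^K$ whenever $c<c_0$. Each $\chi_i$ is homogeneous in $(x,b)$, so it has a root above one at $b$ or at $-b$. Hence $r_K=r$. \qed

\subsection{Proof of Theorem \ref{t3}}

Almost surely $Y$ has full column rank, so an invariant estimator is a function of $\cV$. Condition on the first $r-1$ factor paths and project onto their orthogonal complement. We continue to write $n$ and $p$ for the reduced dimensions $n-r+1$ and $p-r+1$. All the bounds below are uniform in the conditioning.

Under $\PP_0$, the projected subspace is uniformly distributed. Under $\PP_1$, it is uniform among the subspaces containing a Gaussian vector $g$. In a suitable basis, $g=(\sigma_j^{1/2}\zeta_j)_j$ with i.i.d.\ standard normal $\zeta_j$. The $\sigma_j$ are the eigenvalues of a compression, of fixed codimension, of the Toeplitz matrix $(\rho_r(t-u))$. After a rescaling that tends to one, they lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$ and satisfy
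\[
n^{-1}\sum_j\sigma_j=1,\qquad n^{-1}\sum_j\sigma_j^2\le\vartheta,
\]
for any fixed $\vartheta>1+\theta_r$ and large $n$. Since $\theta_r<\gamma$, we can choose $\vartheta$ and $\kappa$ with $1-c<\kappa<1/\vartheta$.

For $x\in(0,1)$, define $q_j(x)\in(0,1)$ by $q_j/(1-q_j^2)=u\sigma_j$, where $u=u(x)$ is chosen so that $n^{-1}\sum_j\sigma_jq_j=x$. The number $u$ is bounded when $x$ is bounded away from one. For $\eta>0$ and a finite set $\mathcal X\subset(0,1)$, let $\mathcal G$ be the event
\[
\|g\|^2\ge(1-\eta)n,\qquad \sum_j\sigma_j^2\zeta_j^2\le(\vartheta+\eta)n,\qquad \sum_j\sigma_jq_j(x)\zeta_j^2\le(x+\eta)n\quad(x\in\mathcal X).
\]
Its probability tends to one. Let $\wt g$ be an independent copy of $g$, with the corresponding event $\wt{\mathcal G}$, and let $Q$ be the cosine of the angle between $g$ and $\wt g$. We show that, for suitable $\eta$ and $\mathcal X$,
\begin{equation}\label{tail}
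\PP(|Q|\ge x,\ \mathcal G,\ \wt{\mathcal G})\le2(1-x^2)^{\kappa n/2}\qquad(0<x<1).
\end{equation}

{\it Small $x$.} Given $g$, the product $g'\wt g$ is normal with variance $\sum_j\sigma_j^2\zeta_j^2$. So the left side of \eqref{tail} is at most $2\exp[-nx^2(1-\eta)^2/\{2(\vartheta+\eta)\}]$. This proves \eqref{tail} for $x\le x_0$ and $\eta\le\eta_0$, for some $x_0,\eta_0>0$.

{\it Large $x$.} The direction of $\wt g$ has density at most $(\sigma_+/\sigma_-)^{n/2}$ relative to the uniform law. So the left side is at most $(\sigma_+/\sigma_-)^{n/2}(1-x^2)^{(n-1)/2}$. Since $\kappa<1$, this proves \eqref{tail} for $x\ge x_1$, for some $x_1<1$.

{\it Intermediate $x$.} Let $x\in\mathcal X\subset[x_0,x_1]$. The variable
\[
\prod_j(1-q_j^2)^{-1/2}\exp\Big\{u\,g'\wt g-\frac u2\sum_j\sigma_jq_j(\zeta_j^2+\wt\zeta_j^2)\Big\}
\]
is the likelihood ratio for giving each pair $(\zeta_j,\wt\zeta_j)$ correlation $q_j$, so it has mean one. On $\{Q\ge x\}\cap\mathcal G\cap\wt{\mathcal G}$, the exponent is at least $-2u\eta n$. The Jensen and Cauchy--Schwarz inequalities give, for $k\ge1$,
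\[
x^{2k}\le\Big(n^{-1}\sum_j\sigma_jq_j^k\Big)^2\le\vartheta\,n^{-1}\sum_jq_j^{2k}.
\]
Dividing by $k$ and summing over $k$ yields $\prod_j(1-q_j^2)\le(1-x^2)^{n/\vartheta}$. By Markov's inequality and symmetry, the left side of \eqref{tail} is at most $2e^{2u\eta n}(1-x^2)^{n/(2\vartheta)}$. As $\kappa<1/\vartheta$, a fine grid $\mathcal X$ and a small $\eta$ give \eqref{tail} on all of $[x_0,x_1]$.

Let $\lambda$ be the density of $g/\|g\|$ given $\mathcal G$, relative to the uniform law. The likelihood ratio $\mathcal L$ of the subspace under $\PP_1(\cdot\mid\mathcal G)$, relative to $\PP_0$, is the average of $\lambda$ over the unit sphere of that subspace. Two independent uniform unit vectors in a uniform $p$-dimensional subspace form a rotation-invariant pair. Their inner product has density $c_p(1-x^2)^{(p-3)/2}$, with $c_p$ increasing in $p$. Comparing dimensions $p$ and $n$, we get
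\[
\EE_0\mathcal L^2\le\EE\{(1-Q^2)^{-(n-p)/2}\mid\mathcal G,\wt{\mathcal G}\}.
\]
This is bounded, by \eqref{tail} and because $(n-p)/n\to1-c<\kappa$. Hence $\PP_1(\mathcal A)\le C\,\PP_0(\mathcal A)^{1/2}+o(1)$ for every event $\mathcal A$ determined by $\cV$. By Jensen's inequality, the same bound holds after removing the conditioning on the other factors. Take $\mathcal A=\{\wt r\ne r-1\}$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Au, B., C\'ebron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021). Freeness over the diagonal for large random matrices. {\it Ann. Probab.} 49. arXiv:1805.07045.
\item Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\it SIAM J. Comput.} 41.
\item Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. {\it Ann. Math.} 190.
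\item Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. {\it Biometrika} 64.
\item Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. {\it Proc. STOC}.
\item Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. {\it Mem. Amer. Math. Soc.} 195.
\item Gao, Z. and Tsay, R. S. (2019). A structural-factor approach to modeling high-dimensional time series and space-time data. {\it J. Time Ser. Anal.} 40.
\item Gao, Z. and Tsay, R. S. (2022). Modeling high-dimensional time series: a factor model with dynamically dependent factors and diverging eigenvalues. {\it J. Amer. Statist. Assoc.} 117. arXiv:1808.07932.
\item Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. {\it Ann. Statist.} 48.
\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. {\it Ann. Statist.} 40.
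\item Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. {\it Biometrika} 98.
\item Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. {\it Studia Math.} 63.
\item Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. {\it Ann. Statist.} 45.
\item Male, C. (2020). Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. {\it Mem. Amer. Math. Soc.} 267.
\item Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. {\it J. Funct. Anal.} 262. arXiv:0909.4277.
\item Mohanty, S., Raghavendra, P. and Wu, D. X. (2024). Robust recovery for stochastic block models, simplified and generalized. {\it Proc. STOC}.
\item Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. {\it Ann. Statist.} 46.
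\item Saade, A., Krzakala, F. and Zdeborov\'a, L. (2014). Spectral clustering of graphs with the Bethe Hessian. {\it Proc. NeurIPS}.
\item Stephan, L. and Zhu, Y. (2025). Community detection with the Bethe-Hessian. {\it Proc. COLT}. arXiv:2411.02835.
\item Tiao, G. C. and Tsay, R. S. (1989). Model specification in multivariate time series. {\it J. Roy. Statist. Soc. B} 51.
\item Tieplova, D. and Loubaton, P. (2021). On the largest singular values of certain large random matrices with application to the estimation of the minimal dimension of the state-space representations of high-dimensional time series. arXiv:2110.11627.
\end{list}
\end{document}
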